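# Computing Perron Eigenvalues of Sparse Tensors and Hypergraphs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest H-eigenvalue of a nonnegative tensor is a basic quantity in spectral hypergraph theory. For symmetric nonnegative tensors of any order, we compute it with relative error $\varepsilon$ in an expected number of arithmetic operations that is nearly linear in the input size and polylogarithmic in $1/\varepsilon$. The bound does not depend on the weights or on a spectral gap, and irreducibility is not needed. This covers the adjacency and signless Laplacian spectral radii of all uniform hypergraphs, and the largest Laplacian H-eigenvalue of odd-bipartite ones. For nonnegative tensors without symmetry, we obtain in nearly linear time the exact Perron pair of a nearby tensor. The proofs rest on a sharp, dimension-free estimate for Newton's method in logarithmic coordinates: a step from a subsolution reduces an error $D$ to at most $D-1+e^{-D}$.

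## 1. Introduction

Hypergraphs describe relations among several objects at once. Their spectral theory is based on the tensor eigenvalues of Qi [Q1] and Lim [Li], applied to the adjacency tensor [CD] and to the Laplacian and signless Laplacian tensors [Q3]. These tensors are very sparse, and one would like to compute their extreme eigenvalues at little more than the cost of reading the edge list.

For a nonnegative tensor, the standard tool is the power method of Ng, Qi, and Zhou [NQZ]. Under suitable connectivity assumptions it converges linearly [FGH], at a rate that depends on the tensor. The Newton methods in [NQ, LGL] are locally quadratically convergent. The problem also has convex formulations [BBP, FG], but general convex programming takes far more than linear time.

Chang, Chen, and Qi [CCQ] treated hypergraphs with millions of vertices. They evaluate tensor-vector products directly from the edge list and use them in a limited memory quasi-Newton method, CEST. Each iteration is cheap. Their bound on the number of iterations depends on an unknown Łojasiewicz exponent, and the extreme eigenvalue is reached with an unspecified positive probability per start.

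More is known for matrices. Ahmadinejad et al. [AJSS] compute Perron eigenvalues in nearly linear time, with logarithmic dependence on the accuracy and on condition numbers. For the $p\to q$ norm of a nonnegative matrix with $s$ nonzero entries and $p\ge q$, Objois and Vladu [OV] obtain time $\widetilde O(s/\varepsilon)$. Pirazzini and Spielman [PS] recently gave a high-accuracy algorithm for that norm using Laplacian solvers. Theirs is the closest work we know, and our claims of novelty concern tensors of order at least three. Yoshida's hypergraph solver [Yo] concerns a different, cut-based Laplacian.

Can the largest H-eigenvalue of a sparse nonnegative tensor be computed to high accuracy in nearly linear time, however small its spectral gap?

In this paper, we answer this affirmatively for every symmetric nonnegative tensor. If the tensor has order $k$, dimension $n$, and $m$ monomials, put $s=n+km$. Our algorithm NEST (Newton's method for eigenvalues of sparse tensors) solves $O(\log^2(n/\varepsilon))$ diagonally dominant linear systems on the incidence graph. Its expected cost is

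$$s\,(\log s)^{O(1)}\log^3(s/\varepsilon),$$

with absolute constants. It returns a positive vector that certifies upper and lower bounds on the eigenvalue within a factor $1+\varepsilon$. To our knowledge, no such bound was known for any $k\ge3$.

The same algorithm computes the $p$-spectral radius for $p\ge k$, and the $\ell_{p_1},\dots,\ell_{p_k}$ norm of a nonnegative tensor when $\sum_j1/p_j\le1$. For nonsymmetric nonnegative tensors, it gives a small backward error in nearly linear time. It also gives a small forward error if a positive eigenvector exists, at a cost polylogarithmic in the range of that vector. We do not treat Z-eigenvalues for $k\ge3$, or the largest Laplacian H-eigenvalue of hypergraphs that are not odd-bipartite.

Several ingredients are classical. Logarithmic coordinates turn the problem into one of stochastic control [FG], where Newton's method is policy iteration [PB]. Positive perturbations of tensors are used in [ZQW]. Global analyses of Newton-type methods through monotonicity [ESY] or the maximum norm [CMTV] are known for other problems. Our main ingredient is Theorem 5.1, whose proof is related to Khas'minskii's lemma [Kh].

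Section 2 collects known facts, and Section 3 treats the sparse linear algebra. We describe NEST in Section 4 and analyze it in Section 5. Section 6 gives examples and limitations, and Section 7 concludes.

## 2. Preliminaries on nonnegative tensors and hypergraphs

Inequalities, exponentials, logarithms, and the powers $x^{[p]}$ of vectors are taken coordinatewise. The all-ones vector is $\mathbf 1$. For a tensor $\mathcal T$ of order $k\ge2$, let

$$(\mathcal Tx^{k-1})_i=\sum_{i_2,\dots,i_k}t_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k},\qquad \mathcal Tx^k=x^\top\mathcal Tx^{k-1}.$$

A solution of $\mathcal Tx^{k-1}=\lambda x^{[k-1]}$ with $x\neq0$ is an eigenpair, and an H-eigenpair if it is real. The spectral radius $\rho(\mathcal T)$ is the largest modulus of an eigenvalue. For $x>0$ we write

$$R_i(x)=(\mathcal Tx^{k-1})_i/x_i^{k-1}.$$

**Theorem 2.1** ([YY, Q2]). *Let $\mathcal T$ be nonnegative. Then $\rho(\mathcal T)$ is its largest H-eigenvalue. If $\mathcal Tz^{k-1}\ge\lambda z^{[k-1]}$ for a nonzero $z\ge0$, then $\rho(\mathcal T)\ge\lambda$. For every $x>0$,*

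$$\min_iR_i(x)\le\rho(\mathcal T)\le\max_iR_i(x).$$

*If $\mathcal T$ is also symmetric, then $\rho(\mathcal T)=\max\{\mathcal Tx^k:x\ge0,\ \|x\|_k=1\}$.*

Let $G=(V,E)$ be a $k$-uniform hypergraph with degrees $d_i$. Its adjacency, Laplacian, and signless Laplacian tensors are the symmetric tensors defined by

$$\mathcal Ax^k=k\sum_{e\in E}\prod_{i\in e}x_i,\qquad \mathcal Lx^k=\sum_id_ix_i^k-\mathcal Ax^k,\qquad \mathcal Qx^k=\sum_id_ix_i^k+\mathcal Ax^k.$$

We call $G$ odd-bipartite if $k$ is even and some $U\subset V$ meets every edge in an odd number of vertices. Changing the signs of the coordinates in $U$ then gives the known identities

$$\lambda^H_{\max}(\mathcal L)=\rho(\mathcal Q),\qquad \lambda^H_{\min}(\mathcal A)=-\rho(\mathcal A).\tag{2.1}$$

We count arithmetic operations, comparisons, exponentials, and logarithms at unit cost. Throughout, $0<\varepsilon\le1/2$. We use the following linear solvers, each of which succeeds with probability at least $1/2$.

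**Theorem 2.2.** *Let $M$ have order at most $s$ and at most $s$ nonzero entries, and let $0<\tau\le1/2$.*

1. ([ST]) *If $M$ is symmetric, positive definite, and diagonally dominant, one can compute $z$ with $\|z-M^{-1}b\|_M\le\tau\|M^{-1}b\|_M$ in expected time $s(\log s)^{O(1)}\log(1/\tau)$. Here $\|z\|_M^2=z^\top Mz$.*
2. ([CKK, AJSS]) *If $M\ge0$ has row sums at most one and $\|(I-M)^{-1}\|_\infty\le C$, one can compute $z$ with $\|z-(I-M)^{-1}b\|_\infty\le\tau\|b\|_\infty$ in expected time $s\log^{O(1)}(sC/\tau)$.*

## 3. Computational methods on sparse posynomial maps

**How is a tensor represented?** We use a format that also allows fractional exponents.

**Definition 3.1.** A *posynomial map* has the form

$$\Psi_i(y)=\sum_{\ell=1}^mb_{i\ell}\,y^{a_\ell},\qquad y^{a_\ell}=\prod_{j=1}^ny_j^{a_{\ell j}},\qquad i=1,\dots,n,$$

where $A=(a_{\ell j})$ and $B=(b_{i\ell})$ are nonnegative and every row sum of $A$ is at most one. Its size $s$ is $n+m$ plus the number of nonzero entries of $A$ and $B$. It is *normalized* if $\Psi(\mathbf 1)\le\mathbf 1$. It is *symmetric* if $b_{i\ell}=c_\ell a_{\ell i}$ for some numbers $c_\ell>0$.

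Such a map preserves order. Moreover, for $\eta\ge0$,

$$y\le e^\eta y'\quad\Longrightarrow\quad\Psi(y)\le e^\eta\Psi(y').\tag{3.1}$$

A nonnegative tensor with $m$ nonzero entries gives the posynomial map $\Psi(y)=\mathcal Tx^{k-1}$, where $y=x^{[k-1]}$. Its size is $O(n+km)$.

For symmetric tensors we use another substitution. Call

$$F(y)=\sum_{\ell=1}^mc_\ell\,y^{a_\ell},\qquad c_\ell>0,\quad a_\ell\ge0,\quad\sum_ja_{\ell j}\le1,\tag{3.2}$$

a *concave posynomial*. It is concave because each monomial is a weighted geometric mean of $1,y_1,\dots,y_n$. The map $\Psi_i(y)=y_i\,\partial_iF(y)$ is a symmetric posynomial map, and the size of $F$ means the size of this map. If $\mathcal T\neq0$ is symmetric and nonnegative, then $F(y)=\mathcal Tx^k$ with $y=x^{[k]}$ has the form (3.2), and

$$\partial_iF(y)=R_i(x),\qquad y^\top\nabla F(y)=F(y).\tag{3.3}$$

For an adjacency tensor, $kA$ is just the edge-vertex incidence matrix.

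**What is the linearization?** Fix $0<\mu\le1$, put $\beta=\mu/4$, and define

$$g(u)=\log\big(\mu\mathbf 1+\Psi(e^u)\big),\qquad u\in\mathbb R^n.$$

The Jacobian of $g$ is $P(u)=\Pi A$, where $\Pi$ has entries $\pi_{i\ell}=b_{i\ell}\exp(a_\ell^\top u-g_i(u))$. Row $i$ of $\Pi$ sums to $1-\pi_{i0}$, where $\pi_{i0}=\mu e^{-g_i(u)}>0$. Hence

$$(I-P(u))^{-1}=\sum_{t\ge0}P(u)^t\ge0.\tag{3.4}$$

We call $u$ *tame* if $g(u)\le(\log4)\mathbf 1$. At a tame point, the row sums of $\Pi$ and $P$ are at most $1-\beta$. If $\Psi$ is normalized, every $u\le\mathbf 1$ is tame by (3.1).

**Lemma 3.2.** *For all $u,d\in\mathbb R^n$,*

$$P(u)d\ \le\ g(u+d)-g(u)\ \le\ \log\big(\mathbf 1+P(u)(e^d-\mathbf 1)\big).$$

*Proof.* We have

$$\exp\big(g_i(u+d)-g_i(u)\big)=\pi_{i0}+\sum_{\ell\ge1}\pi_{i\ell}\exp(a_\ell^\top d).$$

Jensen's inequality for the probability vector $(\pi_{i\ell})_{\ell\ge0}$ gives the lower bound. Jensen's inequality within each monomial gives

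$$\exp(a_\ell^\top d)\le1+\sum_ja_{\ell j}(e^{d_j}-1),$$

which yields the upper bound. ∎

**How is a Newton system solved?** The matrix $P$ may have many more than $s$ nonzero entries, so we keep it in factored form.

**Lemma 3.3.** *Let $u$ be tame, $r\in\mathbb R^n$, and $0<\delta\le1/2$. Put $h=(I-P(u))^{-1}r$ and $\omega=\log\big(s(1+\|r\|_\infty)/(\mu\delta)\big)$. A vector $\tilde h$ with $\|\tilde h-h\|_\infty\le\delta$ can be computed in expected time $s\,\omega^{O(1)}$. If $\Psi$ is symmetric, expected time $s(\log s)^{O(1)}\omega$ suffices.*

*Proof.* With $t=Ah$, the system becomes

$$(I-\widehat P)\binom ht=\binom r0,\qquad\widehat P=\begin{pmatrix}0&\Pi\\A&0\end{pmatrix}.$$

Since $\|\widehat P\|_\infty\le1$ and $\|\widehat P^2\|_\infty\le1-\beta$, we have $\|(I-\widehat P)^{-1}\|_\infty\le2/\beta$. So Theorem 2.2(2) applies.

Suppose that $\Psi$ is symmetric. Multiply row $i$ of the first block by $e^{g_i(u)}$, and row $\ell$ of the second block by $w_\ell=c_\ell\exp(a_\ell^\top u)$. The resulting matrix $M$ is symmetric, with quadratic form

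$$\mu\|h\|_2^2+\sum_\ell w_\ell\Big[\sum_ia_{\ell i}(h_i-t_\ell)^2+\Big(1-\sum_ia_{\ell i}\Big)t_\ell^2\Big].$$

Thus $M$ is a weighted Laplacian of the incidence graph plus a nonnegative diagonal, and it is positive definite. The squared $M$-norm of the solution is

$$\sum_ie^{g_i(u)}h_ir_i\le4n\|r\|_\infty^2/\beta.$$

Theorem 2.2(1) therefore gives $\|\tilde h-h\|_\infty\le\tau\|r\|_\infty\sqrt{4n/(\beta\mu)}$.

In both cases we request error $\beta\delta/2$, and repeat the call until $\|(I-P)\tilde h-r\|_\infty\le\beta\delta$. This test costs $O(s)$. Every successful call passes it, and every vector that passes it has error at most $\delta$. ∎

## 4. The NEST algorithm

### 4.1. Subsolutions bound the regularized eigenvector

The algorithm solves the regularized problem

$$\lambda y=\Psi(y)+\mu\mathbf 1,\qquad y>0,\qquad\mathbf 1^\top y=1.\tag{4.1}$$

With $u=\log y$ and $\theta=\log\lambda$, the equation reads $u+\theta\mathbf 1=g(u)$. We call $u$ a *$\theta$-subsolution* if $u+\theta\mathbf 1\le g(u)$.

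**Lemma 4.1.** *Suppose that $u_*+\theta_*\mathbf 1=g(u_*)$. If $\theta\ge\theta_*$, then every $\theta$-subsolution $u$ satisfies $u\le u_*$.*

*Proof.* By Lemma 3.2, $u_*-u\ge g(u_*)-g(u)\ge P(u)(u_*-u)$. Now apply (3.4). ∎

**Lemma 4.2.** *If $\Psi$ is normalized, then (4.1) has a unique solution $(\lambda_*,y_*)$, and $n\mu\le\lambda_*\le2n$.*

*Proof.* Apply Brouwer's theorem to the self-map of the simplex that rescales $\Psi(y)+\mu\mathbf 1$ to have sum one. A fixed point is positive and solves (4.1). Summing the equations bounds $\lambda_*$. By Lemma 4.1, any two solution vectors are comparable. They have the same sum, so they coincide. ∎

### 4.2. Newton steps preserve subsolutions

For a $\theta$-subsolution $u$, define

$$r=g(u)-u-\theta\mathbf 1\ge0,\qquad h=(I-P(u))^{-1}r\ge0,\qquad N(u)=u+h.$$

**Lemma 4.3.** *The point $N(u)$ is a $\theta$-subsolution. Suppose that $\|\tilde u-N(u)\|_\infty\le\delta$, and let $u^+=\tilde u-(2\delta/\beta)\mathbf 1$. Then*

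$$N(u)-(3\delta/\beta)\mathbf 1\le u^+\le N(u).\tag{4.2}$$

*If $\tilde u$ is tame, then $u^+$ is a tame $\theta$-subsolution.*

*Proof.* Lemma 3.2 gives $g(u+h)\ge g(u)+P(u)h=u+h+\theta\mathbf 1$. The bounds (4.2) follow from $\beta\le1$.

The map $g$ is nonexpansive in the maximum norm, so $g(\tilde u)-\tilde u\ge(\theta-2\delta)\mathbf 1$. If $\tilde u$ is tame, then so is $u^+\le\tilde u$, and Lemma 3.2 gives

$$g(u^+)-u^+\ \ge\ g(\tilde u)-(1-\beta)\frac{2\delta}\beta\mathbf 1-\tilde u+\frac{2\delta}\beta\mathbf 1\ \ge\ \theta\mathbf 1.\qquad∎$$

The tolerance $\delta$ accounts for inexact linear solves and also permits rounding of the iterates. Given an accuracy $0<\eta\le1/10$, set

$$\xi=\frac{\beta\eta}3,\qquad\delta=\frac{\beta\xi}{12},\qquad K=\Big\lceil2\log\frac2\mu\Big\rceil+\Big\lceil\log_2\frac2\xi\Big\rceil,\qquad\Lambda=\log\frac1{\mu\eta}.$$

Note that $K=O(\Lambda)$.

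**Procedure CLIMB($\theta$).**

1. Set $u\leftarrow(\log\mu-\theta)\mathbf 1$.
2. Repeat $K$ times:
   - Compute $\tilde u$ with $\|\tilde u-N(u)\|_\infty\le\delta$ by Lemma 3.3.
   - Set $u\leftarrow\tilde u-(2\delta/\beta)\mathbf 1$.
   - If $\sum_ie^{u_i}>1$, stop and report *overflow*.
3. Return $u$.

**Algorithm NEST.** The input is a normalized map $\Psi$ and the parameters $\mu,\eta$.

1. Set $\theta_-\leftarrow\log(n\mu)$ and $\theta_+\leftarrow\log(2n)$.
2. While $\theta_+-\theta_->\xi$, run CLIMB at $\theta=(\theta_-+\theta_+)/2$. If it overflows, set $\theta_-\leftarrow\theta$. Otherwise set $\theta_+\leftarrow\theta$.
3. Compute $u=\mathrm{CLIMB}(\theta_++\xi)$ and return $y=e^u/\sum_ie^{u_i}$.

## 5. Convergence analysis

We first bound the progress of one Newton step. We then show that NEST solves (4.1), and finally remove the regularization.

### 5.1. A dimension-free bound for Newton's method

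The following estimate does not involve the norm of $(I-P)^{-1}$. It compares the iterate with an arbitrary subsolution, so it also applies when $u+\theta\mathbf 1=g(u)$ has no solution.

**Theorem 5.1.** *Let $u$ and $v$ be $\theta$-subsolutions with $v\le u+D\mathbf 1$, where $D\ge0$. Then*

$$v\le N(u)+\varphi(D)\mathbf 1,\qquad\varphi(D)=D-1+e^{-D}.$$

*Proof.* Put $d=v-u$, $z=e^d-\mathbf 1$, and $P=P(u)$. Since $v$ is a subsolution, Lemma 3.2 gives

$$d\le g(v)-g(u)+r\le\log(\mathbf 1+Pz)+r.$$

Using $r_i\ge0$ and $d_i\le D$, we obtain

$$1+(Pz)_i\ge e^{d_i}e^{-r_i}\ge e^{d_i}(1-r_i)\ge1+z_i-e^Dr_i.$$

Thus $(I-P)z\le e^Dr$, and (3.4) yields $z\le e^Dh$. Consequently,

$$v_i-N(u)_i=d_i-h_i\le d_i-e^{d_i-D}+e^{-D}\le D-1+e^{-D},$$

where the last step uses $e^{d_i-D}\ge1+d_i-D$. ∎

We have $\varphi(D)\le D-(1-1/e)$ for $D\ge1$, and $\varphi(D)\le D^2/2$ for all $D\ge0$. So a large error falls by a fixed amount, and a small error is squared.

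**Lemma 5.2.** *Suppose that the starting point of CLIMB($\theta$) and the points $\tilde u$ in its first $t$ steps are tame. Then the iterates $u^0,\dots,u^t$ are tame $\theta$-subsolutions, and their residuals satisfy $\|r\|_\infty=O(\Lambda)$. If $t=K$, then*

$$u^K\ge v-\xi\mathbf 1$$

*for every $\theta$-subsolution $v$ with $v+\theta\mathbf 1\le(\log2)\mathbf 1$.*

*Proof.* The starting point is a subsolution because $g\ge(\log\mu)\mathbf 1$. Lemma 4.3 gives the first assertion by induction. Since $3\delta/\beta=\xi/4$ and $N(u)\ge u$, each step lowers a coordinate by at most $\xi/4$. Hence $\|r\|_\infty\le\log(4/\mu)+K\xi/4=O(\Lambda)$.

Define $D_0=\log(2/\mu)$ and $D_{j+1}=\varphi(D_j)+\xi/4$. Theorem 5.1 and (4.2) give $v\le u^j+D_j\mathbf 1$ for all $j\le K$. While $D_j\ge1$, the sequence falls by at least $1/2$ per step. Once $D_j\le1$, we have $D_{j+1}\le D_j/2+\xi/4\le1$. By the choice of $K$, it follows that $D_K\le\xi/2+\xi/2$. ∎

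### 5.2. Convergence of NEST

**Theorem 5.3.** *Let $\Psi$ be a normalized posynomial map of size $s$, let $0<\mu\le1$, and let $0<\eta\le1/10$. After $O(\Lambda^2)$ Newton steps, NEST returns $y$ with*

$$\mathbf 1^\top y=1,\qquad e^{-\eta}y_*\le y\le e^\eta y_*.\tag{5.1}$$

*The expected time is $s(\Lambda+\log s)^{O(1)}$. If $\Psi$ is symmetric, it is $s(\log s)^{O(1)}\Lambda^2(\Lambda+\log s)$.*

*Proof.* Put $u_*=\log y_*\le0$ and $\theta_*=\log\lambda_*$. Every call to CLIMB has $\theta\ge\log(n\mu)$, so its starting point is nonpositive and hence tame. In a step without overflow, $\tilde u\le(2\delta/\beta)\mathbf 1\le\mathbf 1$, so $\tilde u$ is tame. Thus Lemma 5.2 applies up to any overflow.

We claim that the bisection maintains

$$\theta_-\le\theta_*\le\theta_++\xi.\tag{5.2}$$

This holds initially by Lemma 4.2. Suppose that CLIMB($\theta$) overflows in a step from $u$. By (4.2), the subsolution $N(u)$ satisfies $\sum_ie^{N(u)_i}>1$, so it is not bounded above by $u_*$. Lemma 4.1 then shows that $\theta<\theta_*$.

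Suppose instead that there is no overflow. We must show that $\theta_*\le\theta+\xi$, and may assume $\theta<\theta_*$. The point $v=u_*+(\theta_*-\theta)\mathbf 1$ satisfies

$$v+\theta\mathbf 1=g(u_*)\le g(v),\qquad g(u_*)\le(\log2)\mathbf 1.$$

Lemma 5.2 gives $1\ge\sum_ie^{u^K_i}\ge e^{\theta_*-\theta-\xi}$. This proves (5.2).

In the final call, therefore, $\theta_*\le\theta\le\theta_*+2\xi$. There is no overflow, and the result satisfies $u\le u_*$ by Lemma 4.1. Let $v=u_*-(2\xi/\beta)\mathbf 1$. Since $u_*$ is tame, Lemma 3.2 gives

$$(\log2)\mathbf 1\ge g(v)\ge g(u_*)-(1-\beta)\frac{2\xi}\beta\mathbf 1=v+(\theta_*+2\xi)\mathbf 1\ge v+\theta\mathbf 1.$$

By Lemma 5.2, $u\ge v-\xi\mathbf 1\ge u_*-\eta\mathbf 1$. Rescaling $e^u$ to have sum one yields (5.1).

There are $O(\Lambda)$ calls to CLIMB, each with $O(\Lambda)$ steps. Lemma 3.3 and the residual bound in Lemma 5.2 give the running times. ∎

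### 5.3. The extreme eigenvalue of a symmetric tensor

In the symmetric case, (4.1) is the optimality condition for $F(y)+\mu\sum_i\log y_i$ on the simplex. For this reason, the regularization costs at most $n\mu$ in value, whatever the conditioning of $F$.

**Theorem 5.4.** *Let $F$ be a concave posynomial of size $s$, and let $F_{\max}$ be its maximum on the simplex. Put $\Gamma(y)=\max_i\partial_iF(y)-y^\top\nabla F(y)$. With $O(\log^2(n/\varepsilon))$ Newton steps, and in expected time*

$$s(\log s)^{O(1)}\log^3(s/\varepsilon),\tag{5.3}$$

*one can compute a positive point $y$ of the simplex such that*

$$F(y)\le F_{\max}\le F(y)+\Gamma(y)\le(1+\varepsilon)F(y).$$

*Proof.* The middle inequality follows from concavity. Scale $F$ so that $\sum_\ell c_\ell=1$. Then $F_{\max}\ge F(\mathbf 1/n)\ge1/n$, and $\Psi_i=y_i\partial_iF$ is normalized. Run NEST with

$$\mu=\frac\varepsilon{4n^2},\qquad\eta=\frac\varepsilon{32n}.$$

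By (4.1),

$$\partial_iF(y_*)\le\lambda_*,\qquad y_*^\top\nabla F(y_*)=\lambda_*-n\mu.$$

The left side of the last identity is at most $\sum_\ell c_\ell=1$, so $\lambda_*\le2$. Now (3.1) and (5.1) imply

$$\Gamma(y)\le e^{2\eta}\lambda_*-e^{-\eta}(\lambda_*-n\mu)\le8\eta+n\mu=\frac\varepsilon{2n}.$$

Finally, $F(y)\ge F_{\max}-\Gamma(y)\ge1/(2n)$. Hence $\Gamma(y)\le\varepsilon F(y)$. ∎

Combining this with (3.3) and Theorem 2.1 gives our main result.

**Theorem 5.5.** *Let $\mathcal T\ne0$ be a symmetric nonnegative tensor of order $k$ and dimension $n$, given by the $m$ monomials of $\mathcal Tx^k$. Put $s=n+km$. In expected time (5.3), one can compute $x>0$ with $\|x\|_k=1$ and*

$$\mathcal Tx^k\le\rho(\mathcal T)\le\max_iR_i(x)\le(1+\varepsilon)\,\mathcal Tx^k.$$

One tensor-vector product verifies the accuracy of this output.

**Corollary 5.6.** *Each of the following can be computed with relative error $\varepsilon$ in expected time (5.3), where $s$ is the size of the sparse input.*

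1. *The spectral radii $\rho(\mathcal A)$ and $\rho(\mathcal Q)$ of any uniform hypergraph.*
2. *The eigenvalues $\lambda^H_{\max}(\mathcal L)$ and $\lambda^H_{\min}(\mathcal A)$ of any odd-bipartite hypergraph.*
3. *The $p$-spectral radius $\max_{\|x\|_p=1}\mathcal Ax^k$ of any $k$-uniform hypergraph, for $k\le p<\infty$.*
4. *The norm $\max\{\mathcal T(x_1,\dots,x_k):\|x_j\|_{p_j}=1\}$ of any nonnegative multilinear form, for finite $p_j$ with $\sum_j1/p_j\le1$.*

*Proof.* Parts 1 and 2 follow from Theorem 5.5 and (2.1). The bipartition need not be known. For part 3, apply Theorem 5.4 with $y=x^{[p]}$.

For part 4, let $y$ be the concatenation of the vectors $x_j^{[p_j]}$, and put $\sigma=\sum_j1/p_j$. The form becomes a concave posynomial. If block $j$ has total mass $t_j$, its maximum is the desired norm times $\prod_jt_j^{1/p_j}$. On the simplex this product is largest at $t_j=1/(\sigma p_j)$. Thus $F_{\max}$ is a known multiple of the norm. ∎

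With $k=2$, part 4 includes the $p\to q$ norm of a nonnegative matrix for $1<q\le p<\infty$.

The eigenvector itself is sensitive to the spectral gap, but the gap enters our running time only through its logarithm. In Theorem 5.5, suppose that $\mathcal T$ has a positive eigenvector $\bar x$ with $\|\bar x\|_k=1$. Put $\bar y=\bar x^{[k]}$ and $w_\ell=c_\ell\bar y^{a_\ell}/\rho(\mathcal T)$. By (3.3), the matrix

$$\bar P_{ij}=\frac1{\bar y_i}\sum_\ell w_\ell a_{\ell i}a_{\ell j}$$

is stochastic and reversible with respect to $\bar y$. Let $1-\gamma$ be its second largest eigenvalue.

**Corollary 5.7.** *If $\gamma>0$, the vector in Theorem 5.5 satisfies $\|x^{[k]}-\bar x^{[k]}\|_1\le2\sqrt{\varepsilon/\gamma}$.*

*Proof.* Let $y=x^{[k]}$, $\psi_i=\sqrt{y_i/\bar y_i}$, and $b=\sum_i\bar y_i\psi_i$. The arithmetic-geometric mean inequality gives

$$1-\varepsilon\le\frac{F(y)}{\rho(\mathcal T)}\le\sum_\ell w_\ell(a_\ell^\top\psi)^2=\sum_i\bar y_i\psi_i(\bar P\psi)_i\le1-\gamma(1-b^2).$$

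By the Cauchy–Schwarz inequality,

$$\|y-\bar y\|_1\le\|\sqrt y-\sqrt{\bar y}\|_2\,\|\sqrt y+\sqrt{\bar y}\|_2=2\sqrt{1-b^2}.\qquad∎$$

### 5.4. Tensors without symmetry

In this subsection, $\mathcal T$ is any nonnegative tensor with $m$ nonzero entries, and $s=n+km$.

**Theorem 5.8.** *Let $\mathcal T\neq0$ be scaled so that $\max_i(\mathcal T\mathbf 1^{k-1})_i=1$.*

1. *In expected time $s\log^{O(1)}(s/\varepsilon)$, one can compute $x>0$, $\lambda$, and a nonnegative tensor $\mathcal E$ such that*
$$(\mathcal T+\mathcal E)x^{k-1}=\lambda x^{[k-1]},\qquad\lambda=\rho(\mathcal T+\mathcal E),\qquad\mathcal E\mathbf 1^{k-1}\le\varepsilon\mathbf 1.$$
2. *Suppose that $\mathcal T$ has a positive eigenvector $\bar x$, and let $\kappa=(\max_i\bar x_i/\min_i\bar x_i)^{k-1}$. In expected time $s\log^{O(1)}(s\kappa/\varepsilon)$, without knowing $\kappa$, one can compute $x>0$ such that*
$$\min_iR_i(x)\le\rho(\mathcal T)\le\max_iR_i(x)\le(1+\varepsilon)\min_iR_i(x).$$

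*Proof.* Apply NEST to $\Psi(y)=\mathcal Tx^{k-1}$, where $y=x^{[k-1]}$. Then $R_i(x)=\Psi_i(y)/y_i$.

For part 1, take $\mu=\eta=\varepsilon/(7n)$ and $\lambda=\max_i\Psi_i(y)/y_i$. By (3.1) and (5.1), $\lambda\le e^{2\eta}\lambda_*$. Therefore

$$0\le\lambda y_i-\Psi_i(y)\le(e^{3\eta}-e^{-\eta})\Psi_i(y_*)+e^{3\eta}\mu\le5\eta+2\mu=\varepsilon/n.$$

Choose $j$ with $y_j\ge1/n$. Set $\mathcal E_{ij\cdots j}=(\lambda y_i-\Psi_i(y))/y_j$ for each $i$, and let all other entries vanish. The eigenvalue equation and the bound on $\mathcal E$ follow. Since $x>0$, Theorem 2.1 gives $\lambda=\rho(\mathcal T+\mathcal E)$.

For part 2, put $z=\bar x^{[k-1]}$ and $\rho=\rho(\mathcal T)$, so that $\Psi(z)=\rho z$. A row of $\mathcal T$ with sum one shows that $\rho\ge1/\kappa$. Let $i$ maximize, and $j$ minimize, the ratio $y_{*,l}/z_l$ over $l$. Since $\Psi$ preserves order and is homogeneous of degree one,

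$$\lambda_*-\frac\mu{y_{*,i}}=\frac{\Psi_i(y_*)}{y_{*,i}}\le\rho\le\frac{\Psi_j(y_*)}{y_{*,j}}=\lambda_*-\frac\mu{y_{*,j}}.$$

Hence $\lambda_*\ge1/\kappa$ and $y_{*,i}\le y_{*,j}$. For all $l,l'$ we obtain

$$y_{*,l}\le\kappa y_{*,i}\le\kappa y_{*,j}\le\kappa^2y_{*,l'}.$$

So every coordinate of $y_*$ is at least $1/(n\kappa^2)$, and all ratios $\Psi_l(y_*)/y_{*,l}$ lie in $[(1-n\kappa^3\mu)\lambda_*,\lambda_*]$. If $\mu=\eta\le\varepsilon/(10n\kappa^3)$, then (3.1) and (5.1) give

$$\frac{\max_lR_l(x)}{\min_lR_l(x)}\le\frac{e^{4\eta}}{1-n\kappa^3\mu}\le1+\varepsilon.$$

To avoid using $\kappa$, try $\mu=\eta=10^{-2^t}$ for $t=0,1,\dots$, and stop when $\max_lR_l(x)\le(1+\varepsilon)\min_lR_l(x)$. ∎

The inner procedure also solves M-tensor equations. If $\rho(\mathcal T)<1$ and $q>0$, then $x^{[k-1]}-\mathcal Tx^{k-1}=q$ has a unique positive solution $\bar x$ [DW].

**Theorem 5.9.** *In this setting, given $C\ge\max_i\bar x_i^{k-1}/q_i$, one can compute every coordinate of $\bar x$ with relative error $\varepsilon$ in total expected time $s\log^{O(1)}(sC/\varepsilon)$.*

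*Proof.* The substitution $y_i=x_i^{k-1}/(Cq_i)$ turns the equation into $y=\mu\mathbf 1+\Psi(y)$, where $\mu=1/C\le1$ and $\Psi$ is a posynomial map. Its solution gives a point $u_*=g(u_*)\le0$.

Run CLIMB(0) with $\eta=\varepsilon/10$, omitting the overflow test. By Lemma 4.1, every subsolution is at most $u_*$ and hence tame. Inductively, $\tilde u\le N(u)+\delta\mathbf 1\le u_*+\delta\mathbf 1$, so $g(\tilde u)\le\delta\mathbf 1$ and $\tilde u$ is tame. Lemma 5.2 gives $u_*-\xi\mathbf 1\le u^K\le u_*$, and Lemma 3.3 bounds the cost. ∎

## 6. Examples and limitations

The examples below are analytic; we report no numerical experiments. Of the four families used for H-eigenvalues in [CCQ], the squids, grids, and sunflowers are odd-bipartite and fall under Corollary 5.6. The signless Laplacian problem for the blown-up Petersen graph does not.

**The Newton estimate is sharp.** Take $n=1$, $\Psi(y)=(1-\mu)y$, and $\theta=0$. The solution is $v=0$. At $u=-D$, the Newton step is

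$$h=\frac{(1-\mu+\mu e^D)\log(1-\mu+\mu e^D)}{\mu e^D}.$$

This tends to $1-e^{-D}$ as $\mu\to0$. So $\varphi(D)$ in Theorem 5.1 cannot be lowered for any $D$.

**Tensor-vector products alone are slow on paths.** Fix an even $k$. Replace each vertex of a path with $N$ vertices by a block of $k/2$ vertices, and take unions of consecutive blocks as edges. Consider a method that starts from $\mathbf 1$ and forms each new vector in one of two ways: as a product $\mathcal Ax^{k-1}$, or by applying one function coordinatewise to earlier vectors. The function may depend on arbitrary scalars. This describes the power method and CEST when they start from a constant vector.

By induction, after $t$ products every vector is constant on each block and takes a single value on blocks $t+1,\dots,N-t$. If $z_j$ is the $(k/2)$th power of its value on block $j$, then

$$\frac{\mathcal Ax^k}{\|x\|_k^k}=\frac{2\sum_jz_jz_{j+1}}{\sum_jz_j^2}.$$

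This is the Rayleigh quotient of the path. Its top eigenvector is $(\sin\frac{\pi j}{N+1})_j$, and its spectral gap has order $N^{-2}$. For large $N$, a vector that is constant on the middle half makes an angle bounded away from zero with this eigenvector. Hence, for a small constant $c>0$, accuracy $cN^{-2}$ requires $\Omega(N)$ products, each a pass over all edges. NEST reaches this accuracy in expected time $N(\log N)^{O(1)}$.

**Forward error without symmetry.** Given a monotone Boolean circuit with output gate $o$, define a third-order tensor with one coordinate per gate. Let $(\mathcal Tx^2)_i$ be

- $x_ax_b$ if $i$ is the AND of $a$ and $b$;
- $x_a^2+x_b^2$ if $i$ is their OR;
- $x_o^2$ if $i$ is a true input;
- $0$ if $i$ is a false input.

If the output is true, the indicator $z$ of the true gates satisfies $\mathcal Tz^2\ge z^{[2]}$, so $\rho(\mathcal T)\ge1$. If the output is false, an eigenvector with nonzero eigenvalue would vanish on all false gates, then on all inputs, and then everywhere. So $\rho(\mathcal T)=0$.

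The monotone circuit value problem is P-complete [Go]. Unless $\mathrm P=\mathrm{NC}$, the spectral radius of a general nonnegative tensor therefore cannot be approximated in polylogarithmic parallel time with polynomial work. Linear systems can be solved with such resources. This explains why a forward error bound after polylogarithmically many Newton steps needs a hypothesis such as symmetry or a bound on $\kappa$.

## 7. Conclusion

In logarithmic coordinates, Newton's method for posynomial maps obeys an error recursion that is independent of dimension and conditioning. Together with a small regularization and bisection, this reduces the largest H-eigenvalue of any symmetric nonnegative tensor to $O(\log^2(n/\varepsilon))$ diagonally dominant systems on its incidence graph. The result is a nearly linear time algorithm with a verifiable error bound.

We leave open whether $O(\log(n/\varepsilon))$ linear systems suffice, and whether the dependence on $\kappa$ in Theorem 5.8(2) can be removed for symmetric tensors.
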